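# The Communication Cost of Second-Order Aggregation for Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDAR merges local prediction heads by a Hessian-weighted average. For a softmax head with $k$ features and $C$ classes, each client uploads order $k^2C^2$ numbers. We determine how far this cost can be reduced by one-round protocols that minimize the damped quadratic aggregation objective within a factor $1+\varepsilon$ on worst-case data. Suppose the predicted class probabilities of each example differ by a factor at most $\Gamma$. For $\varepsilon\le1$, the optimal number of bits per client is, up to logarithmic factors,

$$k^2\min\Big\{\frac{\min(C,\Gamma)}{\varepsilon},\ \Gamma\sqrt{\frac C\varepsilon},\ C^2\Big\}.$$

The lower bound covers arbitrary randomized messages. It assumes large $k$, $4\le C\le\mathrm{poly}(k)$, $\Gamma\ge8$ and polynomially small damping. Under these assumptions we also determine the cost of approximation factors up to $\mathrm{poly}(k)$. For $n$ equally weighted clients with comparable Hessians and small $\varepsilon$, the displayed formula holds with $n\varepsilon$ in place of $\varepsilon$, up to an additive $\tilde O(k)$.

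## 1 Introduction

Federated learning [2] trains a model on data that stays with the clients, and the size of their uploads limits which algorithms are practical. FedDAR [1] is designed for clients whose data mix several domains. It learns a shared encoder and one head per domain. The local copies of a head are merged either by a weighted average or by *second-order aggregation*, which weights each copy by its Hessian. In the synthetic experiment of [1], only the second rule converges.

The price is one Hessian per client and domain. The authors list this cost among their limitations, especially for heads with many outputs. Softmax Hessians have a great deal of structure, so much shorter messages might do the same job. We ask how short they can be.

**Our Contributions.** We answer this question up to logarithmic factors, for one round of communication and worst-case data. The answer depends on the confidence of the head, measured by the largest ratio $\Gamma$ between two predicted class probabilities of one example. For approximation factor $1+\varepsilon$, the number of bits is as follows.

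| Accuracy | $\Gamma\le C$ | $\Gamma\ge C$ |
|---|---|---|
| $\varepsilon>1$ | $k^2\max(1,\Gamma/\varepsilon)$ | $k^2\max\{1,\min(C,\Gamma/\varepsilon)\}$ |
| $1/C\le\varepsilon\le1$ | $k^2\Gamma/\varepsilon$ | $k^2C/\varepsilon$ |
| $\varepsilon<1/C$ | $k^2\min(\Gamma\sqrt{C/\varepsilon},C^2)$ | $k^2C^2$ |

The lower bounds need Assumption 4.1: $k$ is large, $C\ge4$, $\Gamma\ge8$, both $C$ and $\varepsilon$ are at most polynomial in $k$, and the damping is small.

Thus the factor $k^2$ cannot be removed on worst-case data, while at constant accuracy the factor $C^2$ drops to $\min(C,\Gamma)$. Heads of moderate confidence also have an intermediate regime, in which the cost grows only as $\varepsilon^{-1/2}$. There the optimal message combines sampled examples with a low-rank correction.

## 2 Related work

**Curvature-Weighted Aggregation.** Hessian-weighted combination of local estimates appears in [3]. Practical versions use diagonal or Kronecker-factored curvature [4, 5, 6]. Recent work develops Kronecker approximations [7] and margin decompositions [8] specifically for softmax curvature. These works study particular approximations. We know of no earlier lower bound for arbitrary messages in this setting.

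**Sketching Quadratic Forms.** Sums of positive semidefinite matrices can be sparsified [10, 11], a fact used in sub-sampled Newton methods [12]. Our upper bound $k^2C/\varepsilon$ follows from that work, and we do not claim it as new. Our Kronecker comparison is a two-sided relative of Böhning's bound [9]. Treating large eigenvalues exactly and sampling the remainder is the idea behind Hutch++ [13].

The closest lower bounds concern graph Laplacians. A spectral sketch with relative error $u$ on $C$ vertices needs $\Omega(C/u^2)$ bits in the nontrivial range [14], and [15] gains a logarithmic factor. A softmax Hessian is a Laplacian with $k\times k$ matrix weights, but those weights cannot be chosen freely. They are generated by low-dimensional logits, and bounded confidence forces each example to spread over many classes. Communication bounds for general least squares [16, 17] do not address this structure. Our final counting step is the usual argument for the index problem [18].

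## 3 Problem: One-Round Aggregation of Softmax Heads

**Notations.** We fix one domain and its encoded features $x\in\mathbb R^k$. Heads are $C\times k$ matrices, identified with vectors in $\mathbb R^{kC}$. For a head $W$, put

$$p(x)=\operatorname{softmax}(Wx),\qquad \Lambda(p)=\operatorname{diag}(p)-pp^\top,\qquad H_x=\Lambda(p(x))\otimes xx^\top .$$

The matrix $H_x$ is the cross-entropy Hessian of one example. We write $\|w\|_H^2=w^\top Hw$. Matrix norms are operator norms.

**Problem Formulation.** There are $n\ge2$ clients, with positive weights $\alpha_i$ that sum to one. Client $i$ has a finitely supported feature distribution $\mu_i$, a local head $w_i$, and a head $W_i$ at which it evaluates

$$H_i=\mathbb E_{x\sim\mu_i}H_x+\lambda I,\qquad 0<\lambda\le1 .$$

An input is *admissible* if the features have norm at most $1$, the rows of $W_i$ have norm at most $1/\lambda$, and every example satisfies $p_{\max}(x)\le\Gamma p_{\min}(x)$. We allow $\Gamma=\infty$. The damping $\lambda$ sets the numerical precision and enters our upper bounds only through

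$$\ell=\log\frac{2kC}{\lambda\min(1,\varepsilon)}.$$

Second-order aggregation [1, Eqs. (7)–(8)] returns the minimizer of

$$\mathcal J(w)=\sum_i\alpha_i\|w-w_i\|_{H_i}^2,$$

namely $w^*=\bar H^{-1}\sum_i\alpha_iH_iw_i$, where $\bar H=\sum_i\alpha_iH_i$.

The server receives all $\alpha_i,w_i,W_i$ exactly and free of charge. In addition, each client sends $b$ bits. Its message may depend on its own input, the weights and shared randomness. A protocol is *$\varepsilon$-accurate* if, on every admissible input, its output satisfies

$$\mathcal J(\hat w)\le(1+\varepsilon)\mathcal J(w^*)\tag{1}$$

with probability at least $2/3$. Condition (1) is equivalent to $\|\hat w-w^*\|_{\bar H}^2\le\varepsilon\mathcal J(w^*)$.

### 3.1 Comparison with Prior Aggregation Rules

Weighted averaging uses $b=0$. Diagonal weighting sends $kC$ numbers, a Kronecker approximation sends $O(k^2+C^2)$, and FedDAR's second-order rule sends order $k^2C^2$. At finite precision, all are protocols in the above sense. So are rules that send gradients, Hessian–vector products or synthetic data.

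## 4 Proposed Method: Compressed Second-Order Aggregation

### 4.1 Algorithm Overview

Each client describes a random approximation $\tilde H_i$ of its Hessian. The description has a variance parameter $v>0$. Define

$$\psi(v)=k^2\min\Big\{\frac{\min(C,\Gamma)}v,\ \Gamma\sqrt{\frac Cv},\ C^2\Big\}.$$

The three terms correspond to three messages. The client uses the first one that attains the minimum.

### 4.2 Local Compression at Clients

We drop the client index and put

$$\Pi=I_C-\mathbf 1\mathbf 1^\top/C,\qquad A=\mathbb E[p_{\min}(x)xx^\top]+\lambda I_k,\qquad K=\Pi\otimes(A-\lambda I_k)+\lambda I .$$

Let $Y(x)\succeq0$ satisfy $\mathbb E\|Y\|\le\tau$. The routine $\texttt{SAMPLE}(Y,\tau,m)$ draws $m$ independent examples $x_j$ with density

$$q(x)=\frac{\|Y(x)\|+\tau}{\mathbb E\|Y\|+\tau}$$

relative to $\mu$. It gives them weights $\kappa_j=1/(mq(x_j))$.

**Sampled message.** Take $Y=H^{-1/2}H_xH^{-1/2}$, $\tau=k\min(C,\Gamma)$ and $m=\lceil2\tau/v\rceil$. Send the weighted examples. They define $\tilde H=\sum_j\kappa_jH_{x_j}+\lambda I$.

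**Deflated message.** This is used only when $v<1/C$. Put

$$g(x)=\Pi p(x)\otimes A^{-1/2}x,\qquad M=\mathbb E\,gg^\top,\qquad L=\Pi\otimes A^{1/2},\qquad\theta=\sqrt{Cv}.$$

Let $P$ project onto the eigenvectors of $M$ with eigenvalue at most $\theta$. Sample with $Y=Pgg^\top P$, $\tau=k\Gamma$ and $m=\lceil2\tau\theta/v\rceil$. Form

$$N=M-\sum_j\kappa_jg(x_j)g(x_j)^\top,\qquad T=L(N-PNP)L .$$

Send the weighted examples, the nonzero eigenpairs of $T$, and the block-diagonal matrix $H_{\rm d}=\mathbb E[\operatorname{diag}(p)\otimes xx^\top]$. With $f_j=\Pi p(x_j)\otimes x_j$, they define

$$\tilde H=(\Pi\otimes I)H_{\rm d}(\Pi\otimes I)-\sum_j\kappa_jf_jf_j^\top-T+\lambda I .$$

**Full message.** Send $\tilde H=H$.

Every transmitted number is rounded to $O(\ell)$ bits. For $\varepsilon>1$ we use the sampled message with a multiple of $K$ added, as specified in Appendix A.3.

### 4.3 Aggregation at Server

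The server applies the second-order rule to the approximate Hessians:

$$\hat w=\Big(\sum_i\alpha_i\tilde H_i\Big)^{-1}\sum_i\alpha_i\tilde H_iw_i .\tag{2}$$

### 4.4 Theoretical Results

Let $\Psi(\varepsilon)=\psi(\varepsilon)$ for $\varepsilon\le1$, and $\Psi(\varepsilon)=k^2\max\{1,\min(C,\Gamma/\varepsilon)\}$ for $\varepsilon>1$. Only the lower bounds use the following assumption.

**Assumption 4.1.** For a fixed integer $s\ge1$ and a sufficiently large constant $k_0(s)$,

$$k\ge k_0(s),\quad 4\le C\le k^s,\quad\Gamma\ge8,\quad0<\varepsilon\le k^s,\quad\lambda\le\frac{\min(\varepsilon,1/\varepsilon)}{(kC)^4}.$$

**Theorem 4.2 (General clients).** *For every $\varepsilon>0$ there is an $\varepsilon$-accurate protocol with $b=O(\Psi(\varepsilon)\ell^3)$. Under Assumption 4.1, every $\varepsilon$-accurate protocol has $b\ge c\,\Psi(\varepsilon)$, where $c>0$ depends only on $s$.*

In FedDAR, clients sample a given domain from one distribution. This motivates a second result for comparable Hessians.

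**Theorem 4.3 (Similar clients).** *Restrict the inputs by $\alpha_i=1/n$ and $H_i\preceq3\bar H$ for all $i$. For $\varepsilon\le1$ there is an $\varepsilon$-accurate protocol with $b=O((k+\psi(n\varepsilon))\ell^3)$. There is $c>0$, depending only on $s$, such that under Assumption 4.1 and $\varepsilon\le c$ every $\varepsilon$-accurate protocol has $b\ge c\,\psi(n\varepsilon)$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Remark.** Consider general clients under Assumption 4.1. By Lemma B.6, any budget $b<ck^2C$ forces an approximation factor of at least $ck^2\Gamma/b$. In particular, when $\Gamma=\infty$, no message of $o(k^2C)$ bits guarantees even a polynomial factor. This includes Kronecker approximations whenever their encoded length is $o(k^2C)$.

## 5 Hard Instances

Both constructions split the features into two parts. One part determines the logits. The other carries many hidden signs in its conditional covariance. The heads of the remaining clients act as a query, and accurate aggregation reveals the queried signs. The client holding the signs does not know the query, so its message must encode a constant fraction of them.

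**Fine accuracy.** Each example favors two of $2G$ groups of classes, chosen from a bipartite graph of degree $\Delta$. Within these groups, the class probabilities contain $m_0$ and $m_1$ orthogonal random patterns. Exponentiating a sum of logits produces products, so few coordinates create polynomially many patterns. We hide one sign matrix for each edge and each pair of patterns. This stores order $k^2G\Delta m_0m_1$ bits, which become readable at accuracy of order $1/(\Delta m_0^2m_1)$. The different powers of $m_0$ produce the intermediate regime.

**Coarse accuracy.** The features of each group lie on the graph of a hidden linear map. A head that uses the right map pays only for the probability that leaks between groups. This leakage can be as small as $O(G/\Gamma)$, so even a poor approximation reveals the map.

## 6 Conclusions

Under Assumption 4.1, we have found the one-round cost of second-order aggregation for softmax heads, up to logarithmic factors. At constant accuracy, it grows linearly with the confidence $\Gamma$ until $\Gamma$ reaches the number of classes.

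The analysis has four limitations: i) it concerns the quadratic aggregation objective on worst-case data, and does not bound test error; ii) several rounds may cost less; iii) our messages disclose features and give no privacy guarantee; iv) the optimal cost remains open when $C$ is superpolynomial in $k$.

## A Proof of the Upper Bounds

### A.1 Analysis of the messages

For independent centered symmetric $d\times d$ matrices $X_j$, call $\|\sum_j\mathbb EX_j^2\|$ the *variance* of their sum. If $\|X_j\|\le\sigma$ and the variance is at most $\sigma^2$, matrix Bernstein [19] gives

$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2\sigma^2+2\sigma u/3}\Big).\tag{3}$$

For $d=kC$, the sum therefore has norm $O(\sigma\ell)$ with probability at least $5/6$.

**Lemma A.1.** *We have $\Pi\otimes A\preceq K\preceq H$. If $\Gamma<\infty$, then $\gamma(x)=\Gamma p_{\min}(x)\,x^\top A^{-1}x$ satisfies*

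$$\mathbb E\gamma\le k\Gamma,\qquad H_x\preceq\gamma(x)K,\qquad\|g(x)\|^2\le\gamma(x).$$

*Proof.* Since $u^\top\Lambda(p)u=\min_t\sum_ap_a(u_a-t)^2$, we have $p_{\min}\Pi\preceq\Lambda(p)\preceq p_{\max}\Pi$. The left inequality gives $K\preceq H$, and $\Pi\otimes A\preceq K$ is immediate. The right inequality and $xx^\top\preceq(x^\top A^{-1}x)A$ give the bound on $H_x$. Next, $\mathbb E\gamma=\Gamma\operatorname{tr}(A^{-1}(A-\lambda I))\le k\Gamma$. The last claim follows from $\|\Pi p\|^2\le\|p\|^2\le p_{\max}$. ∎

**Lemma A.2.** *The chosen message has $O(k+\psi(v))$ numbers. Before rounding, $H^{-1/2}(\tilde H-H)H^{-1/2}$ is a sum of independent centered matrices of norm at most $\max(v,\sqrt v)$, with variance at most $v$.*

*Proof.* In $\texttt{SAMPLE}$, the matrix $Y/q$ is positive semidefinite, has norm at most $2\tau$, and has mean $\mathbb E_\mu Y$. Hence $\sum_j\kappa_jY(x_j)-\mathbb EY$ has centered summands of norm at most $2\tau/m$. Its variance is at most $2\tau\|\mathbb EY\|/m$.

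For the sampled message, $\|\mathbb EY\|\le1$ and $\mathbb E\|Y\|\le\operatorname{tr}\mathbb EY\le kC$. Lemma A.1 also gives $\mathbb E\|Y\|\le k\Gamma$. The claims follow from the choice of $m$.

For the deflated message, $\mathbb E\|Y\|\le\operatorname{tr}M\le k\Gamma$ and $\|\mathbb EY\|\le\theta$. So $PNP$ has variance at most $v$ and summands of norm at most $v/\theta\le\sqrt v$. From $\Lambda(p)=\Pi\Lambda(p)\Pi$ we obtain

$$H=(\Pi\otimes I)H_{\rm d}(\Pi\otimes I)-LML+\lambda I,\qquad\tilde H-H=L\,PNP\,L .$$

Lemma A.1 shows that $H^{-1/2}L$ is a contraction. Conjugating by it preserves both bounds.

Finally, $\operatorname{rank}T\le2\operatorname{rank}(I-P)\le2k\Gamma/\theta$. Since $v<1/C$, the message length is

$$O(k^2C+km+k^2C\Gamma/\theta)=O\big(k^2\Gamma\sqrt{C/v}\big).$$

The full message has no error. ∎

**Rounding.** We have $\sum_j\kappa_j\le2$, $\|A\|\le2$ and $\|g\|^2\le1/\lambda$. Thus all transmitted numbers have magnitude $O(1/\lambda)$. There are $\mathrm{poly}(kC\ell)$ of them, and $p(x)$ is $O(1/\lambda)$-Lipschitz. With $O(\ell)$ bits per number, rounding therefore changes $\tilde H$ by at most $\lambda\min(1,\sqrt\varepsilon)/8$.

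### A.2 Analysis of the aggregation

Put $\zeta=\sum_i\alpha_i(\tilde H_i-H_i)(w_i-w^*)$ and $\mathcal J^*=\mathcal J(w^*)$.

**Lemma A.3.** *If $\sum_i\alpha_i\tilde H_i\succeq\bar H/2$, then $\|\hat w-w^*\|_{\bar H}\le2\|\zeta\|_{\bar H^{-1}}$. Moreover, if $-uH_i\preceq E_i\preceq uH_i$ for all $i$, then*

$$\Big\|\sum_i\alpha_iE_i(w_i-w^*)\Big\|_{\bar H^{-1}}\le u\sqrt{\mathcal J^*}.$$

*Proof.* The two normal equations give $(\sum_i\alpha_i\tilde H_i)(\hat w-w^*)=\zeta$. Taking the inner product with $\hat w-w^*$ proves the first claim. For the second, Cauchy–Schwarz gives, for every $y$,

$$\sum_i\alpha_iy^\top E_i(w_i-w^*)\le u\sum_i\alpha_i\|y\|_{H_i}\|w_i-w^*\|_{H_i}\le u\|y\|_{\bar H}\sqrt{\mathcal J^*}.\qquad∎$$

### A.3 Combining the estimates

Let $c_0$ be a sufficiently small absolute constant.

**Theorem 4.2, $\varepsilon\le1$.** Take $v=c_0\varepsilon/\ell^2$. By (3), the relative spectral error is at most $\sqrt\varepsilon/4$ with probability at least $5/6$. Each client resamples until this holds. After rounding, the relative error is at most $\sqrt\varepsilon/2$, and Lemma A.3 gives (1). The bit count follows from $\psi(v)=O(\psi(\varepsilon)\ell^2)$.

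**Theorem 4.2, $\varepsilon>1$.** Put $t=(\varepsilon-1)/2$ and $H'=H+tK$. Then $H\preceq H'\preceq(1+t)H$ and $H'\succeq(1+t)K$. Use the sampled message with

$$Y=H'^{-1/2}H_xH'^{-1/2},\qquad\tau=k\min\{C,\Gamma/(1+t)\},\qquad v=c_0/\ell^2 .$$

The trace bound and Lemma A.1 justify this $\tau$. Also send $A$, and let the server add $tK$ to $\tilde H$. The rounding error grows by at most a factor $1+t$, while $H'\succeq(1+t)\lambda I$. After resampling as above, we may assume $\frac23H'\preceq\tilde H\preceq\frac43H'$.

Thus (2) minimizes a function lying between $\frac23\mathcal J$ and $\frac43(1+t)\mathcal J$. Its approximation factor is at most $2(1+t)=1+\varepsilon$. The message has $O(\Psi(\varepsilon)\ell^3)$ bits.

**Theorem 4.3.** Take $v=c_0n\varepsilon/\ell^2\le n$. The clients sample independently and do not resample. Before rounding, the matrix

$$\bar H^{-1/2}\,\frac1n\sum_i(\tilde H_i-H_i)\,\bar H^{-1/2}$$

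has summands of norm at most $3\sqrt{v/n}$ and variance at most $9v/n$. By (3), its norm is at most $1/4$ with probability at least $5/6$. Independence and $\bar H^{-1}\preceq3H_i^{-1}$ give

$$\mathbb E\|\zeta\|_{\bar H^{-1}}^2\le\frac{3v}{n^2}\sum_i\|w_i-w^*\|_{H_i}^2=\frac{3v}n\mathcal J^* .$$

By Markov's inequality, $\|\zeta\|_{\bar H^{-1}}\le\sqrt{\varepsilon\mathcal J^*}/4$ with probability at least $5/6$. Rounding adds at most $1/8$ and $\sqrt{\varepsilon\mathcal J^*}/8$ to these two bounds. Lemma A.3 now gives (1) with probability at least $2/3$. ∎

## B Proof of the Lower Bounds

### B.1 Setup

Assumption 4.1 holds throughout, and implicit constants depend only on $s$. Put $h=\lfloor k/4\rfloor$.

A *core instance* has a finite class set $\mathcal A$, a reference distribution $\nu$ on $\mathcal A$, and a finitely supported random state $\omega$. Each state specifies a class distribution $p_\omega$ and two positive semidefinite $2h\times2h$ matrices $\Sigma_{1,\omega},\Sigma_{2,\omega}$ of norm at most $101$. We require:

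- **(a)** $\nu(a)\ge1/C$ and $p_\omega(a)\ge k^{-5s}$ for all $a,\omega$.
- **(b)** In each state, the values of $p_\omega/\nu$ differ by a factor at most $\Gamma/4$.
- **(c)** The vectors $\log p_\omega$ span a space of dimension at most $k/2-1$.

For $V:\mathcal A\to\mathbb R^{2h}$, put $|V|=\max_a\|V(a)\|$ and

$$\mathcal Q_i(V)=\mathbb E_\omega\operatorname{tr}\big(\Sigma_{i,\omega}\operatorname{Cov}_{p_\omega}(V)\big).$$

Fix a set of clients, called the *senders*, of total weight $\alpha\in(0,1/2]$. For an *offset* $U:\mathcal A\to\mathbb R^{2h}$, define

$$\mathcal J_0(V)=\alpha\mathcal Q_1(V)+(1-\alpha)\mathcal Q_2(V-U).$$

**Lemma B.1 (Embedding).** *A core instance and an offset define an admissible input in which only the senders' data depend on $\Sigma_1$, and only the other clients' local heads depend on $U$. From any output satisfying (1), one can compute, without knowing $\Sigma_1$, a function $\hat V$ such that for all $V$,*

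$$\mathcal J_0(\hat V)\le(1+\varepsilon)\Big[\mathcal J_0(V)+\lambda k^2C^3\big(\alpha|V|^2+|V-U|^2\big)\Big].\tag{4}$$

*If $\Sigma_2=I$ and $\|\Sigma_1-I\|\le1/4$ in every state, then $H_i\preceq3\bar H$ for all clients.*

*Proof.* Round the numbers $C\nu(a)$ up or down to integers $n_a$ that sum to $C$. Split class $a$ into $n_a$ copies, each of probability $p_\omega(a)/n_a$. By (a), $n_a/(C\nu(a))\in(1/2,2)$. By (b), the resulting probability ratios are less than $\Gamma$.

By (c), the new log-probability vectors lie in a space of dimension at most $k/2$. Write them as $O\vartheta_\omega$, where $O$ has orthonormal columns. Put $B=kC$ and define

$$W=B\,[\,O\ \ 0\,],\qquad x=(\vartheta_\omega,\xi)/B,$$

with zeros in any unused coordinates. Given $\omega$, the vector $\xi$ is uniform on $\pm\sqrt{2h}\,\Sigma_{i,\omega}^{1/2}e_j$, $j\in[2h]$. Here $i=1$ for senders and $i=2$ for the other clients.

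By (a), $\|\vartheta_\omega\|^2=O(C\log^2k)$, and $\|\xi\|^2=O(k)$. So $\|x\|\le1$. The rows of $W$ have norm at most $B<1/\lambda$. All clients evaluate their Hessians at $W$.

Let $\iota(V)$ be the matrix obtained by placing $BV(a)$ in the $\xi$-columns of each copy of $a$, and then subtracting the mean row. The senders have local head $W$, and the others have $W+\iota(U)$. Since $\|\iota(V)\|_F^2\le B^2C|V|^2$, the value $\mathcal J(W+\iota(V))$ is at most the bracket in (4).

Given $\hat w$, define $\hat V(a)$ by averaging the $\xi$-columns of $(\hat w-W)/B$ over the copies of $a$. Because $\mathbb E[\xi\mid\omega]=0$, the Hessians have no cross terms between $\vartheta$-columns and $\xi$-columns. Dropping the other columns and the damping can only lower the objective. So can averaging over copies, by the law of total variance. Hence $\mathcal J_0(\hat V)\le\mathcal J(\hat w)$, which proves (4).

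Under the last hypothesis, the conditional second moments of $x$ for any two clients are within a factor $4/3$. The same then holds for their Hessians. ∎

**Remark (Local heads).** The problem is homogeneous in $\iota(U)$, so the offset may be made arbitrarily small. Evaluating Hessians at the local heads, as in Algorithm 1 of [1], then changes them by a factor $1+o(1)$ and affects only our constants.

The heads used below also arise from local training. In both constructions, $\iota(U)$ lies in the range of $H-\lambda I$ for a non-sender. Choose $Z$ with $(H-\lambda I)Z=H\iota(U)$. For a small offset, $p+\Lambda(p)Zx$ is a valid soft label, and the damped Newton step from $W$ is exactly $\iota(U)$. Senders use the soft label $p$.

### B.2 Auxiliary lemmas

**Lemma B.2 (Counting).** *Let $\mathcal S$ contain at least half of $\{\pm1\}^{N_0}$, and partition the coordinates into blocks. Suppose there is a randomized $b'$-bit encoding such that, for each string in $\mathcal S$ and each block, a decoder recovers nine tenths of the block with probability at least $2/3$. Then $b'\ge N_0/200-5$.*

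*Proof.* Decode every block. The expected fraction of correct signs is at least $0.6$. Fix the randomness so that this remains true for a uniform string in $\mathcal S$. At least $1/9$ of these strings then agree with their decoding in a fraction $0.55$ or more of the coordinates. By Hoeffding's inequality, one decoding has such agreement with at most $2^{N_0}e^{-N_0/200}$ strings. Thus $2^{b'}e^{-N_0/200}\ge1/18$. ∎

**Lemma B.3 (Random signs).** *Let $S_1,\dots,S_m$ be independent uniform $h\times h$ sign matrices. Fix at most $4^h$ vectors $y\in\{\pm1\}^m$. With probability at least $1-e^{-6h}$, all of them satisfy $\|\sum_ly_lS_l\|\le10\sqrt{hm}$.*

*Proof.* The unit sphere has a $1/4$-net of size at most $9^h$, and an operator norm is at most twice the largest bilinear form over this net [20, Sections 4.2 and 4.4]. By Hoeffding's inequality, each such form exceeds $5\sqrt{hm}$ with probability at most $e^{-25h/2}$. Take a union bound over $324^h$ choices. ∎

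**Lemma B.4 (Selecting a group).** *Let $1\le G\le k^s$ and $k^{-2s}\le\eta\le1/4$. Put $\Theta=2G/\eta$. There are unit vectors $\phi_1,\dots,\phi_G\in\mathbb R^{\lfloor k/8\rfloor}$ such that the row-stochastic matrix $R(j,g)=\Theta^{\langle\phi_j,\phi_g\rangle}/Z_j$ satisfies*

$$\frac\eta{5G}\le R(j,g)\le\frac\eta G\quad(g\ne j),\qquad\|R-I\|\le2\eta .$$

*Proof.* By Hoeffding's inequality and a union bound, there are normalized sign vectors whose pairwise inner products are at most $k^{-1/3}$ in absolute value. Since $\log\Theta=O(\log k)$, the off-diagonal numerators lie in $[1/2,2]$. Hence $\Theta\le Z_j\le\Theta+2G\le5\Theta/4$, which gives the entrywise bounds. All absolute row and column sums of $R-I$ are then at most $2\eta$. ∎

### B.3 Analysis of the fine-accuracy instance

**Lemma B.5.** *There is $c_1=c_1(s)\in(0,1]$ such that, if $\varepsilon\le c_1\alpha$, the senders in an $\varepsilon$-accurate protocol transmit $\Omega(\psi(\varepsilon/\alpha))$ bits in total. This holds even under the promise $H_i\preceq3\bar H$.*

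*Proof.* Let $r$ be the least positive integer with $C\le k^{r/2}$, so $r\le2s$. Put $\rho=1/(4r)$ and $C'=C/2^{r+1}$. Then $C'\ge1$, because either $r=1$ and $C\ge4$, or $C>\sqrt k$. Set

$$G=\max\{1,\lfloor\min(C',\Gamma/160)\rfloor\}\asymp\min(C,\Gamma).$$

Take positive integers $\Delta$, $m_0=u_0^r$ and $m_1=u_1^r$, with $u_0,u_1$ integers, such that

$$\Delta\le G,\qquad m_0,m_1\le C'/G,\qquad\Delta m_0^2m_1\le c_1\alpha/\varepsilon .\tag{5}$$

We choose them at the end. Note that $u_0,u_1\le\sqrt k$.

**The class distributions.** A class is a tuple $(t,g,a,\sigma)$ with $t\in\{0,1\}$, $g\in[G]$, $a\in[u_t]^r$ and $\sigma\in\{\pm1\}^r$. Under $\nu$, the side $t$ is uniform, and the other entries are uniform given $t$.

Fix a $\Delta$-regular bipartite graph on $[G]\sqcup[G]$. A state consists of a uniform edge $(j_0,j_1)$ and independent uniform arrays $z^t\in\{\pm1\}^{r\times u_t}$. Take $R$ from Lemma B.4 with $\eta=1/4$, and define

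$$\frac{p_\omega}\nu(t,g,a,\sigma)=G\,R(j_t,g)\prod_{l=1}^r(1+\rho\sigma_lz^t_{l,a_l}).\tag{6}$$

This is a probability distribution with mass $1/2$ on each side.

The product in (6) is at least $3/4$ and varies by a factor at most $2$. Also $GR(j,g)\in[1/20,G]$, and the columns of $R$ sum to at most $2$. Consequently

$$p_\omega\ge\nu/30,\qquad\mathbb E_\omega p_\omega\le2\nu .\tag{7}$$

Condition (a) follows from (5) and (7). The ratio in (b) is at most $40G$, and at most $2$ when $G=1$, so (b) holds. For (c), use

$$\log(1+\rho\sigma z)=\tfrac12\log(1-\rho^2)+\sigma z\operatorname{artanh}\rho\qquad(\sigma,z=\pm1).$$

It shows that $\log p_\omega$ is a fixed linear function of $(1,\phi_{j_0},\phi_{j_1},\log Z_{j_0},\log Z_{j_1},z^0,z^1)$. This vector has at most $k/4+2r\sqrt k+3\le k/2-1$ coordinates.

**The hidden signs.** Write $z^t_a=\prod_lz^t_{l,a_l}$. For each edge and each pair $a\in[u_0]^r$, $a'\in[u_1]^r$, take an $h\times h$ sign matrix $S_{j_0j_1aa'}$. For a constant $\delta\in(0,1/4]$ to be chosen, put

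$$\Sigma_2=I,\qquad\Sigma_{1,\omega}=I+\beta\sum_{a,a'}z^0_az^1_{a'}\bar S_{j_0j_1aa'},$$

$$\bar S=\begin{pmatrix}0&S^\top\\S&0\end{pmatrix},\qquad\beta=\frac\delta{10\sqrt{hm_0m_1}} .$$

There are at most $2^{2r\sqrt k}\le4^h$ choices of $(z^0,z^1)$ and at most $k^{2s}$ edges. By Lemma B.3, at least half of all collections of sign matrices satisfy $\|\Sigma_{1,\omega}-I\|\le\delta$ in every state. Let $\mathcal S$ be this set. Each of its members defines a core instance satisfying the promise.

**Comparing norms.** Adding a constant to $V$ does not change $\mathcal Q_i(V)$. We therefore work with functions of $\nu$-mean zero, with norm $\|V\|^2=\mathcal Q_2(V)$. By (7),

$$\tfrac1{30}\mathbb E_{a\sim\nu}\|V(a)\|^2\le\|V\|^2\le2\,\mathbb E_{a\sim\nu}\|V(a)\|^2,\qquad|V|^2\le30C\|V\|^2 .\tag{8}$$

Let $\chi(\sigma)=\prod_l\sigma_l$ and define

$$(T_tV)(j,a)=\sum_gR(j,g)\,\mathbb E_\sigma[\chi(\sigma)V(t,g,a,\sigma)].$$

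Give functions of $(j,a)$ the $L^2$ norm $\|\cdot\|_2$ of the uniform distribution. By (8) and $\|R\|\le3/2$, the map $T_t$ has norm $O(1)$. It has the right inverse

$$F\mapsto\mathbf 1_{\{\text{side }t\}}\,\chi(\sigma)\,(R^{-1}F)(g,a),$$

whose image is annihilated by $T_{1-t}$. This right inverse has norm $O(1)$, by (8) and $\|R^{-1}\|\le2$. Hence the adjoint satisfies

$$\|T_1^*F\|\asymp\|F\|_2\quad\text{for all }F.\tag{9}$$

**Computing the perturbation.** Write $\mathcal Q_1(V)=\|V\|^2+\langle DV,V\rangle$ with $D$ self-adjoint. Then $\|D\|\le\delta$. Explicitly,

$$\langle DU,V\rangle=\mathbb E_\omega\Big[\mathbb E_{p_\omega}\big[U^\top(\Sigma_1-I)V\big]-(\mathbb E_{p_\omega}U)^\top(\Sigma_1-I)(\mathbb E_{p_\omega}V)\Big].$$

The first term vanishes. Indeed, each class probability depends on only one of $z^0,z^1$, and $\Sigma_1-I$ has mean zero in each array separately. For the same reason, only products of opposite sides survive in the second term.

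Expanding (6), the coefficient of the monomial $z^t_a$ in $\mathbb E_{p_\omega}V$ is $\frac{\rho^r}{2m_t}(T_tV)(j_t,a)$. Distinct monomials are orthonormal. So if $T_1U=0$, then

$$\langle DU,V\rangle=-\frac{\beta\rho^{2r}}{4G\Delta m_0m_1}\sum_{j_0\sim j_1}\sum_{a,a'}(T_0U)(j_0,a)^\top\bar S_{j_0j_1aa'}(T_1V)(j_1,a').\tag{10}$$

**The queries.** A query is a triple $(j_0,a,i)$ with $i\in[h]$. Its block consists of the $i$-th columns of the matrices $S_{j_0j_1aa'}$, over all $j_1\sim j_0$ and all $a'$. These blocks partition the hidden signs.

Using the right inverse, choose $U$ such that $T_1U=0$, and $T_0U$ equals $\sqrt{Gm_0}\,(e_i,0)$ at $(j_0,a)$ and vanishes elsewhere. Then $\|U\|=O(1)$. By (10), $DU=T_1^*F$, where

$$F(j_1,a')=-\mathbf 1_{\{j_1\sim j_0\}}\frac{\beta\rho^{2r}\sqrt{Gm_0}}{4\Delta m_0}\,(0,S_{j_0j_1aa'}e_i),\qquad\|F\|_2^2=\frac{\rho^{4r}\delta^2}{1600\,\Delta m_0^2m_1}.\tag{11}$$

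Thus $F$ lists the signs of the block, multiplied by a known scalar.

**Decoding.** Apply Lemma B.1 with offset $U'=U/(1-\alpha)$. A decoder holding the senders' messages can simulate the other clients and the server. It obtains $\hat V$ and subtracts its $\nu$-mean. Suppose (1) holds.

The minimizer of $\mathcal J_0$ is $V^*=(I+\alpha D)^{-1}U$. We have

$$\mathcal J_0(V^*)\le\mathcal J_0(U')=O(\alpha),\qquad\|V^*\|=O(1),\qquad\|V^*-U'\|=O(\alpha).$$

By (8), the damping term in (4) at $V^*$ is $O(\lambda k^2C^4\alpha)=O(\varepsilon\alpha)$. Since $I+\alpha D\succeq I/2$, inequality (4) gives $\|\hat V-V^*\|^2=O(\varepsilon\alpha)$.

The vector $(U-V^*)/\alpha=(I+\alpha D)^{-1}DU$ is within $\delta\|DU\|$ of $DU$. Therefore

$$\big\|(U-\hat V)/\alpha-T_1^*F\big\|\le\delta\|T_1^*F\|+O\big(\sqrt{\varepsilon/\alpha}\big).$$

Among all sign choices in (11), the decoder picks the $F'$ for which $T_1^*F'$ is closest to $(U-\hat V)/\alpha$. By (9),

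$$\|F'-F\|_2\le c_2\big(\delta\|F\|_2+\sqrt{\varepsilon/\alpha}\big),$$

where $c_2\ge1$ depends only on $s$.

Take $\delta=1/(4c_2)$ and $c_1=(8s)^{-8s}\delta^4/1600$. By (5) and (11), $\sqrt{\varepsilon/\alpha}\le\delta\|F\|_2$, so $\|F'-F\|_2\le\|F\|_2/2$. At most $1/16$ of the decoded signs are therefore wrong. By Lemma B.2, the senders transmit $\Omega(k^2G\Delta m_0m_1)$ bits.

**Choosing the parameters.** Let $X=c_1\alpha/\varepsilon\ge1$. Start with the real values

$$\Delta=\min(G,X),\qquad m_1=\min\Big(\frac{C'}G,\frac X\Delta\Big),\qquad m_0=\min\Big(\frac{C'}G,\sqrt{\frac X{\Delta m_1}}\Big).$$

They are at least $1$ and satisfy (5). Round $\Delta$ down to an integer and $m_0,m_1$ down to $r$-th powers. This loses only a constant factor.

Before rounding, $G\Delta m_0m_1$ equals $GX$ if $X\le C'$. Otherwise it equals $\min(G\sqrt{C'X},C'^2)$. If $\Gamma\le C$, this gives $\Omega(\psi(\varepsilon/\alpha))$ bits directly. If $\Gamma>C$, then $G\asymp C$, and the same conclusion follows from $C\sqrt{CX}\ge\min(CX,C^2)$. ∎

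### B.4 Analysis of the coarse-accuracy instance

**Lemma B.6.** *For general clients, every $\varepsilon$-accurate protocol has*

$$b=\Omega\big(k^2\max\{1,\min(C,\Gamma/(1+\varepsilon))\}\big).$$

*Proof.* Use one sender of weight $1/2$. Put

$$\eta=\frac{10^{-5}}{1+\varepsilon},\qquad G=\max\{1,\lfloor\min(C/2,\eta\Gamma/20)\rfloor\},$$

and take $R$ from Lemma B.4. The classes are $(g,\sigma)\in[G]\times\{\pm1\}$, with $\nu$ uniform. The state $j$ is uniform on $[G]$, and $p_j(g,\sigma)=R(j,g)/2$. Conditions (a) and (c) follow from Lemma B.4. The ratio in (b) is $1$ if $G=1$, and otherwise at most $5G/\eta\le\Gamma/4$.

Hide $G$ matrices $S_j\in\{\pm h^{-1/2}\}^{h\times h}$. By Lemma B.3, at least half of all choices satisfy $\|S_j\|\le10$ for every $j$. Restrict to these, and define the covariances by their quadratic forms at $(u,y)\in\mathbb R^h\times\mathbb R^h$:

$$\Sigma_{1,j}:\ \|y-S_ju\|^2,\qquad\Sigma_{2,j}:\ \|u\|^2 .$$

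Both have norm at most $101$.

To query column $i$ of $S_j$, use the offset $U(g,\sigma)=\sigma\mathbf 1_{\{g=j\}}(e_i,0)$. Consider

$$V^\circ(g,\sigma)=\sigma\mathbf 1_{\{g=j\}}(e_i,S_je_i).$$

Then $\mathcal Q_2(V^\circ-U)=0$, and

$$\mathcal J_0(V^\circ)=\frac1{2G}\sum_{j'\ne j}R(j',j)\|(S_j-S_{j'})e_i\|^2\le\frac{2\eta}G .$$

The damping term in (4) is $2\lambda k^2C^3\le\eta/G$. When (1) holds, we therefore have $\mathcal J_0(\hat V)\le3(1+\varepsilon)\eta/G$.

Put $(u,y)=(\hat V(j,1)-\hat V(j,-1))/2$. Keep only state $j$ and the conditional variance within group $j$. Since $R(j,j)\ge1/2$,

$$\mathcal J_0(\hat V)\ge\frac1{4G}\big(\|y-S_ju\|^2+\|u-e_i\|^2\big).$$

By Cauchy–Schwarz and $\|S_j\|\le10$,

$$\|y-S_je_i\|^2\le101\cdot12(1+\varepsilon)\eta<1/10 .$$

Each wrong sign of $y$ contributes at least $1/h$ to the left side. So nine tenths of the column are recovered. Apply Lemma B.2 with $N_0=Gh^2$. ∎

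### B.5 Combining the instances

**Theorem 4.2.** If $\varepsilon\le c_1/2$, apply Lemma B.5 to one sender of weight $1/2$. Otherwise $\Psi(\varepsilon)=O(k^2\max\{1,\min(C,\Gamma/(1+\varepsilon))\})$, and Lemma B.6 applies.

**Theorem 4.3.** Assume $\varepsilon\le c_1/4$ and take $j=\lceil n\varepsilon/c_1\rceil$ senders. Their total weight $\alpha=j/n$ satisfies $\alpha\le1/2$ and $\varepsilon\le c_1\alpha$. Lemma B.5 gives $jb=\Omega(\psi(n\varepsilon/j))$.

If $j=1$, this is the claim. If $j>1$, then $j=O(n\varepsilon)$ and $\psi(n\varepsilon/j)\ge\psi(1)=k^2\min(C,\Gamma)$. Hence

$$b=\Omega\Big(\frac{k^2\min(C,\Gamma)}{n\varepsilon}\Big)=\Omega(\psi(n\varepsilon)).\qquad∎$$
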